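\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=26mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{How many moments does robust label shift quantification need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the robustness of maximum likelihood in label shift quantification can be obtained from moments chosen before the target data are seen, as in confusion matrix, kernel and histogram methods. We consider $k$ known class-conditional distributions such that mixtures of disjoint sets of classes are at total variation distance at least $\delta$, under Huber contamination of rate $\eps=\delta^s$. For every non-integer $s>1$ and every sufficiently small $\delta$, the worst-case number of moments needed to avoid breakdown in the large sample limit is
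$\exp(k^{1/(2\lceil s\rceil)+o(1)})$ as $k\to\infty$.
Already for $\delta=1/8$, no fixed contamination rate can be tolerated in the worst case with $\exp(k^{o(1)})$ moments, whereas maximum likelihood tolerates a constant rate. In contrast, two successive rounds of $k$ moments achieve an $\ell_1$-bias of order at most $\sqrt{\eps}/\delta^2$.
\end{abstract}

\section{Introduction}

Most methods for estimating class proportions in an unlabeled sample begin by averaging a fixed list of functions over that sample. This is convenient, but the list has to be chosen before anything is known about the sample or its defects.

\begin{example}
A network of laboratories follows the prevalence of $k$ strains of a pathogen. Before the season starts, labeled specimens are used to choose some summaries of a specimen: the output of a classifier, a histogram of its scores, or a kernel embedding. During the season, the laboratories report the averages of these summaries. A small fraction of the specimens are spoiled and may look like anything. If the strains are well separated, how many summaries are needed so that the spoiled specimens cannot ruin the estimate?
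\end{example}

Under label shift, the covariates of class $j\in[k]$ have the same distribution $Q_j$ in the source and target domains. The target covariates then have distribution $Q_\beta=\sum_j\beta_jQ_j$, where $\beta$ belongs to the simplex $\W_k$, and quantification is the problem of estimating $\beta$. In the contaminated version of the problem, the observations come from $(1-\eps)Q_\beta+\eps R$ with $R$ arbitrary.

Two families of estimators dominate the literature. The first one matches moments. It includes Black Box Shift Estimation (BBSE) \cite{lipton}, Kernel Mean Matching (KMM) \cite{iyer}, their common generalization Distribution Feature Matching (DFM) \cite{dussap}, and histogram methods \cite{gonzalez}. The second one is Maximum Likelihood Label Shift (MLLS) \cite{saerens,alexandari,garg}. Saerens \emph{et al.} \cite{saerens} found it more robust than the confusion matrix method in experiments.

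The known guarantees point in the same direction. Dussap \emph{et al.} \cite{dussap} show that DFM withstands a contamination whose embedding is nearly orthogonal to those of the classes. Lecestre \cite{lecestre} shows that maximum likelihood withstands \emph{every} contamination of rate up to a constant times $(\Delta^*)^2$, whatever the number of classes. Here $\Delta^*$ is the smallest total variation distance between mixtures of disjoint sets of classes. Both results are upper bounds. They leave open the possibility that a better classifier, a better kernel or a longer list of moments would make the first family as robust as the second.

We prove that this is impossible in general, and we determine the cost. Let $m^*(k,\delta,\eps)$ be the number of moments needed to avoid breakdown at rate $\eps$ in the large sample limit, in the worst case over classes with $\Delta^*\geq\delta$. The moments may be designed with full knowledge of $Q_1,\dots,Q_k$, and their population values may be processed in any way. For every non-integer $s>1$ and every sufficiently small $\delta$,
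\[
m^*(k,\delta,\delta^s)=\exp\left(k^{\frac{1}{2\lceil s\rceil}+o(1)}\right)\qquad\text{as }k\to\infty .
\]
The lower bound comes from an explicit construction, and it remains of the form $\exp(k^{c(\eps)})$ for $\delta=1/8$ and any fixed $\eps>0$. The same construction gives a finite sample lower bound for all non-interactive protocols that compress or privatize the observations. We also show that the obstruction disappears if the moments can be chosen a second time: $k$ moments, followed by $k$ moments that depend on the first ones, have a bias bounded independently of $k$.

The closest earlier results that we know come from other fields. Bourgain \cite{bourgain} constructed subspaces of $L_1$ that are uniformly isomorphic to $\ell_1^k$ but not uniformly complemented. In statistical terms, this is an obstruction for unbiased estimators that are linear in the empirical measure. It does not cover a nonlinear fit of many moments. Exponential lower bounds of a related kind are known for the natural Euclidean subspaces of $L_1$ \cite{fjs}, which are far from the separated case studied here. Exponential gaps between interactive and non-interactive protocols are known for some classification problems \cite{kasi,daniely,dagan}. The origin of our tools is discussed in Section \ref{sec:results}.

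\section{Statistical framework}

Let $\X$ be a measurable space and $k\geq2$. We call \emph{dictionary} a family $\mathbf{Q}=(Q_1,\dots,Q_k)$ of probability distributions on $\X$, and we assume that it is known. This is the most favorable case of Setting A in \cite{lecestre}, so our lower bounds are not caused by a lack of source data.

For $v\in\R^k$ we write $Q_v=\sum_jv_jQ_j$. For a signed measure $\lambda$, we denote by $\lambda(\phi)$ the integral of $\phi$ and by $\|\lambda\|$ the total variation norm, so that $d_{TV}(P,P')=\|P-P'\|/2$. The norm $\|g\|_\infty$ is the supremum of $|g|$ over all of $\X$. The letter $C$ denotes numerical constants. A \emph{predictor} is a measurable map $\X\to\W_k$. If $q_1,\dots,q_k$ are densities of $Q_1,\dots,Q_k$ and $\pi\in\W_k$ has positive entries, the Bayes predictor is
\[
f^\pi_j(x)=\frac{\pi_jq_j(x)}{\sum_i\pi_iq_i(x)},
\]
with $f^\pi(x)=\pi$ where the denominator vanishes. Notice that
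\begin{equation}\label{eq:density}
\frac{\mathrm{d}Q_v}{\mathrm{d}Q_\pi}=\sum_{j=1}^k\frac{v_j}{\pi_j}f^\pi_j .
\end{equation}

We say that $\beta,\beta'\in\W_k$ are \emph{disjoint} if their supports are disjoint, that is $\|\beta-\beta'\|_1=2$. The separation constant of \cite{lecestre} is
\[
\Delta^*(\mathbf{Q})=\min\left\{d_{TV}(Q_\beta,Q_{\beta'}):\beta,\beta'\text{ disjoint}\right\}.
\]
We observe i.i.d.\ variables $X_1,\dots,X_n$, with empirical measure $P_n$, whose distribution $P$ belongs to
\[
\mathscr{C}_\eps(\beta)=\left\{(1-\eps)Q_\beta+\eps R: R\text{ a probability distribution on }\X\right\}.
\]
Our benchmark is Theorem 3.4 of \cite{lecestre}, with the constant given by its proof. For $n\geq ek$ and $\xi>0$, the maximum likelihood estimator, when it exists, satisfies
\begin{equation}\label{eq:mle}
\Delta^*(\mathbf{Q})^2\,\|\hat\beta_{MLE}-\beta\|_1^2\leq C\left(\eps+\frac{k\log(n/k)+\xi}{n}\right)
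\end{equation}
with probability at least $1-e^{-\xi}$. We use this inequality only for comparison.

\subsection{Moment methods}

A moment method chooses a bounded measurable map $\phi:\X\to\R^m$ and returns a function of $P_n(\phi)$. BBSE uses $m=k$ moments, and a histogram method uses one moment per bin. DFM minimizes $\|P_n(\Phi)-Q_b(\Phi)\|_{\mathcal H}$ over $b$, for a map $\Phi$ with values in a Hilbert space $\mathcal H$. It depends on the data only through the $k$ moments $P_n(\langle\Phi,Q_j(\Phi)\rangle)$, even when $\mathcal H$ has infinite dimension.

\begin{definition}\label{def:resist}
The map $\phi$ \emph{resists} the contamination rate $\eps$ if $P(\phi)\neq P'(\phi)$ for all disjoint $\beta,\beta'$, all $P\in\mathscr{C}_\eps(\beta)$ and all $P'\in\mathscr{C}_\eps(\beta')$. We denote by $m(\mathbf{Q},\eps)$ the smallest $m$ for which some bounded measurable $\phi:\X\to\R^m$ resists $\eps$, with $m(\mathbf{Q},\eps)=\infty$ if there is none. We set
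\[
m^*(k,\delta,\eps)=\sup\left\{m(\mathbf{Q},\eps):\Delta^*(\mathbf{Q})\geq\delta\right\},
\]
where the supremum is over all dictionaries of size $k$ on all measurable spaces.
\end{definition}

This is a very weak requirement. If it fails, any continuous function of $P_n(\phi)$ has the same limit under $P$ and $P'$, and this limit is at $\ell_1$-distance at least $1$ from $\beta$ or from $\beta'$. The definition concerns moments that stay fixed as $n$ grows. Some restriction of this kind is necessary, since moments tailored to a given $n$ can encode the whole sample.

\section{Label shift quantification with one round of moments}\label{sec:one}

\subsection{Our estimator}

Let $F$ be the linear span of the components of $\phi$, and define the seminorm
\[
\|\lambda\|_F=\sup\left\{\lambda(g):g\in F,\ \|g\|_\infty\leq1\right\}.
\]
It is at most $\|\lambda\|$ and depends only on $\lambda(\phi)$. For the upper bound we use a minimum distance estimator, in the spirit of \cite{donoho}:
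\begin{equation}\label{eq:mindist}
\hat\beta_F\in\argmin_{b\in\W_k}\|P_n-Q_b\|_F .
\end{equation}
The difficulty lies entirely in the choice of $F$.

\subsection{Results}\label{sec:results}

We begin with the lower bound.

\begin{theorem}\label{th:lower}
Let $L\geq1$ be an integer, $0<\delta\leq1/8$ and $(4\delta)^{L+1}\leq\eps<1$. Assume that
\[
D:=\frac{\sqrt{\eps}}{5}\,k^{\frac{1}{2L+2}}\geq1 .
\]
There is a dictionary $\mathbf{Q}$ of size $k$ on a finite set $\X$, with $\Delta^*(\mathbf{Q})\geq\delta$, that has the following properties.
\begin{itemize}
\item[(i)] No map $\phi:\X\to\R^m$ with $m\leq e^D$ resists $\eps$.
\item[(ii)] There is a random quadruple $(\beta,\beta',P,P')$, taking finitely many values, with $\beta,\beta'$ disjoint, $P\in\mathscr{C}_\eps(\beta)$ and $P'\in\mathscr{C}_\eps(\beta')$, such that
\[
\E\|P(\Phi)-P'(\Phi)\|_{\mathcal H}\leq e^{-D}
\]
for every Hilbert space $\mathcal H$ and every map $\Phi$ from $\X$ to the unit ball of $\mathcal H$.
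\end{itemize}
\end{theorem}

The proof is in Section \ref{sec:proof_lower}. The next theorem shows that the power of $k$ in $D$ is the right one.

\begin{theorem}\label{th:upper}
Let $L\geq1$ be an integer, let $\mathbf{Q}$ be any dictionary with $\Delta^*(\mathbf{Q})\geq\delta>0$, and set $\gamma=(\delta/40)^L$. There is a linear space $F$ of bounded measurable functions such that
\[
\log\dim F\leq C\gamma^{-3}\,k^{\frac{1}{2L+2}}\log^2(k/\gamma)
\qquad\text{and}\qquad
\|Q_v\|_F\geq2\gamma\|v\|_1\quad\text{for all }v\in\R^k .
\]
Any basis of $F$ resists every $\eps\leq\gamma$. Moreover, for all $\eps\in[0,1]$, $\beta\in\W_k$ and $P\in\mathscr{C}_\eps(\beta)$, the estimator (\ref{eq:mindist}) satisfies $\limsup_{n}\|\hat\beta_F-\beta\|_1\leq2\eps/\gamma$ almost surely.
\end{theorem}

We prove it in Section \ref{sec:proof_upper}. For $(4\delta)^{L+1}\leq\eps\leq(\delta/40)^L$ and large $k$, the two theorems determine $\log m^*$ up to a factor $\log^2k$ and a constant depending on $\delta$ and $L$. This gives our main result.

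\begin{theorem}\label{th:main}
\begin{itemize}
\item For every non-integer $s>1$ there is $\delta_0(s)>0$ such that, for all $0<\delta\leq\delta_0(s)$,
\[
\lim_{k\to\infty}\frac{\log\log m^*(k,\delta,\delta^s)}{\log k}=\frac{1}{2\lceil s\rceil}.
\]
\item For all $0<\delta\leq1/8$, all $s\geq3$ and all $k$ large enough in terms of $\delta$ and $s$,
\[
\exp\left(k^{1/(8s)}\right)\leq m^*(k,\delta,\delta^s)\leq\exp\left(k^{3/(2s)}\right).
\]
\end{itemize}
\end{theorem}

The short deduction is in Section \ref{sec:proof_main}. As an illustration, take $2<s<3$ and $\delta$ small. By (\ref{eq:mle}), maximum likelihood has a bias of order at most $\delta^{s/2-1}$, uniformly in $k$. A moment method needs $\exp(k^{1/6+o(1)})$ moments in the worst case merely to tell disjoint label distributions apart.

Let us explain where the exponent comes from. In the lower bound, the classes are arranged in $L+1$ layers. We build a signed weight vector that has $T$ nonzero entries in the first layer. From one layer to the next, its support grows by a factor $T$ and its mass by a factor of order $1/\delta$. Hence $k$ is about $T^{L+1}$, and the signal of the first layer has size about $\delta^{L+1}$, small enough to be erased by the contamination. Each other layer is hidden by the previous one, except for a term that tests whether two sets intersect. Detecting this term takes about $e^{\sqrt T}$ moments. The upper bound shows that a geometric growth of mass across scales is the only obstacle.

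The square root is that of the approximate degree of the OR function \cite{nisan}, which also governs the quantum communication cost of set disjointness \cite{bcw,razborov}. We obtain it in the lower bound by adapting Pisier's argument for the Rademacher projection in finite-dimensional spaces \cite{pisier}, and in the upper bound from Jackson's theorem. Playing an $\ell_1$-bound against a smaller $\ell_2$-bound through sums of independent variables is an idea from \cite{bourgain}; see also \cite{js}.

\subsection{Consequences}

Letting $L$ grow with $k$ gives a single sequence of dictionaries on which every moment method of moderate size has a vanishing breakdown point.

\begin{coro}\label{coro:vanishing}
Let $\ell=\lfloor\sqrt{(\log_2k)/2}\rfloor$. For $k$ large enough, there is a dictionary with $\Delta^*(\mathbf{Q})\geq1/8$ for which no map with at most $\exp(2^{\ell/2}/5)$ components resists the rate $\eps=2^{-\ell}$.
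\end{coro}

This number of components is eventually larger than $\exp(\log^pk)$ for every $p$. In particular, on these dictionaries BBSE, KMM and DFM break down at a rate that tends to zero, for every classifier and every kernel. At the same rate, the bias of maximum likelihood tends to zero by (\ref{eq:mle}). This is a worst-case form of the comparison made in \cite{saerens}.

Theorem \ref{th:lower} also bears on the observation in \cite{lecestre} that a calibrated predictor may give much worse constants than the Bayes predictor. Apply (i) to the indicators of the level sets of a predictor $f$ with at most $e^D$ values, for instance one calibrated by binning. The class-conditional distributions of $f(X)$ then have a separation constant at most $\eps/(1-\eps)$, however the bins are chosen.

Property (ii) gives a bound at every sample size. In a \emph{non-interactive protocol of budget $b$}, the statistician only sees messages $Z_i\sim K_i(X_i,\cdot)$, drawn independently, where each Markov kernel satisfies $K_i(x,\cdot)\leq e^b\rho_i$ for all $x$ and some probability distribution $\rho_i$. The kernels may depend on a public random seed that is independent of the data. This covers messages with at most $e^b$ values, as well as $b$-locally differentially private messages.

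\begin{coro}\label{coro:protocol}
Consider the assumptions and the dictionary of Theorem \ref{th:lower}. For every $n$, every non-interactive protocol of budget $b$ and every estimator $\hat\beta$ based on the messages and the seed, there are $\beta\in\W_k$ and $P\in\mathscr{C}_\eps(\beta)$ under which
\[
\mathbb{P}\left(\|\hat\beta-\beta\|_1\geq1\right)\geq\frac12-\frac{n\,e^{b-D}}{4}.
\]
\end{coro}

Both corollaries are established in Section \ref{sec:proof_main}.

\section{Label shift quantification with two rounds of moments}\label{sec:two}

Each iteration of the EM algorithm for MLLS also computes $k$ moments, namely $P_n(f^\pi)$. The difference with BBSE is that the prior $\pi$ depends on the target data. We now show that one such update is enough for robustness, provided that it starts from a suitable predictor.

\subsection{Our estimator}

The starting point is a version of a theorem of Dor \cite{dor}.

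\begin{lemma}\label{lem:dor}
If $\Delta^*(\mathbf{Q})\geq\delta>0$, there is a predictor $g$ such that $Q_j(g_j)\geq\delta^2/5$ for all $j\in[k]$.
\end{lemma}

In the first round, we measure $P(g)$ well enough to obtain $\pi\in\W_k$ with positive entries such that $\pi\geq P(g)/3$ coordinatewise. For example, if $\|\tilde\pi-P(g)\|_\infty\leq1/(2k)$, we can take $\pi_j$ proportional to $\tilde\pi_j+1/k$. In the second round, we obtain an estimate $z$ of $P(f^\pi)$. We return
\begin{equation}\label{eq:two}
\hat\beta\in\argmin\left\{\|Q_b(f^\pi)-z\|_1:\ b\in\W_k,\ b\leq30\,\delta^{-2}\pi\right\}.
\end{equation}
This is a linear program involving the confusion matrix of $f^\pi$. It does not require the knowledge of $\eps$.

\subsection{Results}

\begin{theorem}\label{th:two}
Assume that $\Delta^*(\mathbf{Q})\geq\delta>0$ and $P\in\mathscr{C}_\eps(\beta)$ with $\eps\leq1/2$. If $\pi\geq P(g)/3$ and $\|z-P(f^\pi)\|_1\leq t$, the estimator (\ref{eq:two}) satisfies
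\[
\|\hat\beta-\beta\|_1^2\leq\frac{60\,(2\eps+t)}{\delta^4}.
\]
\end{theorem}

Section \ref{sec:proof_two} contains the proofs of the lemma and of the theorem.

The procedure can be run with one private bit per observation. Assign each observation to one of the $2k$ functions $h$, all of which take values in $[0,1]$, and let it release a Bernoulli variable of mean $(1+h(X))/3$. This message is $\log2$-locally differentially private. For $0<t\leq1$, Hoeffding's inequality shows that $Ck^3t^{-2}\log k$ observations estimate all the means within $t/(2k)$ with probability at least $9/10$. Thus, for $\delta=1/8$ and a small constant $\eps$, two rounds achieve an error below $1/2$ with polynomially many observations. By Corollary \ref{coro:protocol}, one round needs $\exp(k^c)$ observations in the worst case, for some $c>0$.

\section{Conclusion}

Separation of the classes is enough to make maximum likelihood robust uniformly in the number of classes. We have shown that moments fixed in advance offer the same guarantee only if their number is exponential in a power of $k$, and that a single adaptive reweighting of the predictor removes this cost. Our lower bounds are worst-case statements for large $k$, and we make no claim about the behavior of moment methods on typical datasets. We have identified the exact power of $k$ for small $\delta$ and non-integer $s$. The transitions at integer values of $s$ remain open, as does the best breakdown point attainable with polynomially many moments.

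\appendix

\section{Proofs of Section \ref{sec:one}}

The classical facts (F1)--(F4) and two elementary lemmas used below are stated in Section \ref{sec:aux}.

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:proof_lower}

Let $T$ be the largest power of two such that $2T\leq k^{1/(L+1)}$, and let $d=\lfloor\sqrt{\eps T/6}\rfloor$. Since $4T>k^{1/(L+1)}$, we have $\sqrt{\eps T/6}\geq D\geq1$. Therefore
\begin{equation}\label{eq:param}
d\geq1,\qquad d+1\geq D,\qquad 6d^2/T\leq\eps,\qquad 2(L+1)T^{L+1}\leq(2T)^{L+1}\leq k .
\end{equation}
We identify signed measures on a finite set with vectors.

\subsubsection{Two operators}

Let $B=[T]^L$ and $M=|B|=T^L$. Let $H$ be a $T\times T$ Hadamard matrix. For $r\in[L]$, let $S_r$ be the operator on $\R^B=(\R^T)^{\otimes L}$ that acts as $H/T$ on the $r$-th factor and as the identity on the others. Then $\sqrt T S_r$ is orthogonal, and each row and each column of $S_r$ has $\ell_1$-norm $1$. We let $S_r$ act on $w\in\R^{[T]\times B}$ by acting on each $w(i,\cdot)$.

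Let $\mu$ be the uniform distribution on $\Omega=(B\times\{\pm1\})^T$. We write $\omega_i=(c_i,\sigma_i)$ for the coordinates of $\omega\in\Omega$. For $w\in\R^{[T]\times B}$, let $Gw$ be the signed measure on $\Omega$ with density
\[
\frac{\mathrm{d}(Gw)}{\mathrm{d}\mu}(\omega)=M\sum_{i=1}^T\sigma_i\,w(i,c_i).
\]
Each column of $G$ has norm $1$.

\begin{lemma}\label{lem:domination}
For all $r\in[L]$ and $w\in\R^{[T]\times B}$, we have $\|S_rw\|_1\leq2\|Gw\|$.
\end{lemma}

\begin{proof}
Let $\omega\sim\mu$. Let $\theta_i\in\{\pm1\}^B$ be a vector of signs of $S_rw(i,\cdot)$, and set
\[
\xi_i=Mw(i,c_i),\qquad g_i=(S_r^\top\theta_i)(c_i).
\]
The pairs $(\xi_i,g_i)$ are independent, $|g_i|\leq1$, $\E g_i^2=1/T$ and $\|S_rw\|_1=\sum_i\E[\xi_ig_i]$. The variable $W_i=1+\sum_{l\neq i}g_l^2$ is independent of $(\xi_i,g_i)$, and $\E W_i^{-1/2}\geq2^{-1/2}$ by Jensen's inequality. Moreover $W_i\geq\sum_lg_l^2$, so that $\sum_ig_i^2/W_i\leq1$. The Cauchy--Schwarz inequality and (F1) give
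\[
\|S_rw\|_1\leq\sqrt2\,\E\sum_i\frac{|\xi_ig_i|}{\sqrt{W_i}}
\leq\sqrt2\,\E\Big(\sum_i\xi_i^2\Big)^{1/2}
\leq2\,\E\Big|\sum_i\sigma_i\xi_i\Big|=2\|Gw\|.\qedhere
\]
\end{proof}

For $y=((b_i,s_i))_{i\in[T]}\in\Omega$, define
\[
w_y^0=\frac1T\sum_{i=1}^Ts_i\,e_{(i,b_i)},\qquad w_y^r=U_rw_y^0,\qquad\text{where }U_r=S_r\cdots S_1 .
\]
Each row and each column of $U_r$ has $T^r$ nonzero entries, equal to $\pm T^{-r}$. Hence $\|w^r_y\|_1=1$ for all $r$. The next lemma shows that, after a small perturbation, $Gw_y^r$ is almost orthogonal to any function chosen independently of $y$.

\begin{lemma}\label{lem:hidden}
For $0\leq r\leq L$ and $y\in\Omega$, we can write $Gw^r_y=z^r_y+h^r_y$, where $\|z_y^r\|\leq\eps$ and
\[
\E_{y\sim\mu}\|h^r_y(\Phi)\|_{\mathcal H}\leq\eps\,e^{-D}
\]
for every map $\Phi$ from $\Omega$ to the unit ball of a Hilbert space $\mathcal H$.
\end{lemma}

\begin{proof}
We start with $r=0$. For $0\leq p\leq T$, let
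\[
\Pi_p(y,\omega)=\sum_{I\subset[T],\,|I|=p}\ \prod_{i\in I}\left(2M\one_{\omega_i=y_i}-1\right).
\]
These are the kernels of the mutually orthogonal projections of the Hoeffding decomposition of $L_2(\mu)$. For $\rho\in[0,1]$, the function
\[
N_\rho(y,\omega)=\sum_{p=0}^T\rho^p\,\Pi_p(y,\omega)=\prod_{i=1}^T\left(1-\rho+2M\rho\one_{\omega_i=y_i}\right)
\]
is a probability density in $\omega$ with respect to $\mu$. If $\bar y$ denotes $y$ with all its signs reversed, the density of $Gw^0_y$ is $(\Pi_1(y,\cdot)-\Pi_1(\bar y,\cdot))/(2T)$.

By (F2), polynomials $u$ of degree at most $d$ satisfy $|u'(0)|\leq6d^2\sup_{[0,1/3]}|u|$. The Hahn--Banach and Riesz theorems give a signed measure $\lambda$ on $[0,1/3]$, with $\|\lambda\|\leq6d^2$, whose moments $\lambda_p=\int\rho^p\,\mathrm{d}\lambda$ equal $\one_{p=1}$ for $0\leq p\leq d$. For $p>d$ we have $|\lambda_p|\leq6d^2\,3^{-d-1}$. Thus
\[
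\Pi_1=\int N_\rho\,\mathrm{d}\lambda(\rho)+E,\qquad E=-\sum_{p>d}\lambda_p\Pi_p ,
\]
and $E$ is the kernel of an operator of norm at most $6d^2\,3^{-d-1}$ on $L_2(\mu;\mathcal H)$. Let $z^0_y$ and $h^0_y$ have respective densities
\[
\frac{1}{2T}\int\big(N_\rho(y,\cdot)-N_\rho(\bar y,\cdot)\big)\,\mathrm{d}\lambda(\rho)
\qquad\text{and}\qquad
\frac{E(y,\cdot)-E(\bar y,\cdot)}{2T}.
\]
Then $\|z^0_y\|\leq6d^2/T$. Since $\bar y$ is uniform when $y$ is, we also have $\E\|h^0_y(\Phi)\|_{\mathcal H}\leq(6d^2/T)\,3^{-d-1}$. The case $r=0$ follows from (\ref{eq:param}).

Now let $r\geq1$. Given $y$, draw $y'=((b'_i,s'_i))_i$ with independent coordinates as follows: $b'_i=c$ with probability $|U_r(c,b_i)|$, and $s'_i=s_i\sgn U_r(b'_i,b_i)$. Then $w^r_y=\E[w^0_{y'}\mid y]$. The matrix $(|U_r(c,b)|)_{c,b}$ is doubly stochastic, so $y'$ is uniform when $y$ is. It remains to set $z^r_y=\E[z^0_{y'}\mid y]$ and $h^r_y=\E[h^0_{y'}\mid y]$, and to apply Jensen's inequality.
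\end{proof}

\subsubsection{The dictionary}

Let $a=1/(4\delta)\geq2$ and $\mathcal I=\{0,\dots,L\}\times[T]\times B$. We write $v\in\R^{\mathcal I}$ as $(v_0,\dots,v_L)$ with $v_r\in\R^{[T]\times B}$. Define a matrix $A$, with a finite set of rows $\mathcal R$, by
\[
Av=\Big(v_0,\ \ (v_r-aS_rv_{r-1})_{r\in[L]},\ \ (2aGv_{r-1})_{r\in[L]}\Big).
\]
By Lemma \ref{lem:domination}, $\|v_r\|_1\leq\|v_r-aS_rv_{r-1}\|_1+2a\|Gv_{r-1}\|$. Therefore
\begin{equation}\label{eq:A}
\|Av\|_1\geq\|v\|_1\quad\text{for all }v,\qquad\|Ae_j\|_1\leq1+3a\leq\delta^{-1}-1\quad\text{for all }j\in\mathcal I .
\end{equation}

The classes are the pairs $(j,s)\in\mathcal I\times\{\pm1\}$, and $\X$ is the disjoint union of $\mathcal R\times\{\pm1\}$ and $\mathcal I$. For each row $x$ with $A_{xj}\neq0$, the distribution $Q_{(j,s)}$ puts mass $\delta|A_{xj}|$ on $(x,s\sgn A_{xj})$. It puts the remaining mass, which is at least $\delta$ by (\ref{eq:A}), on the point $j$.

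Let $u=(u_+,u_-)$ be a real vector indexed by the classes, with $u_\pm\in\R^{\mathcal I}$. We have
\[
Q_u(\{(x,1)\})-Q_u(\{(x,-1)\})=\delta\,\big(A(u_+-u_-)\big)_x .
\]
Adding the contribution of the points of $\mathcal I$ and using (\ref{eq:A}), we get
\[
\|Q_u\|\geq\delta\|u_+-u_-\|_1+\delta\|u_++u_-\|_1\geq\delta\|u\|_1 .
\]
By (\ref{eq:param}) there are at most $k$ classes. We complete the dictionary with Dirac masses at new, distinct points, which preserves the inequality $\|Q_u\|\geq\delta\|u\|_1$. Hence $\Delta^*(\mathbf{Q})\geq\delta$.

\subsubsection{The two label distributions}

Let $y\sim\mu$ and $Z=\sum_{r=0}^La^r$. Define $v\in\R^{\mathcal I}$ by $v_r=a^rw^r_y/Z$. Then $\|v\|_1=1$ and $v_r=aS_rv_{r-1}$, so that
\[
Av=\frac1Z\Big(w^0_y,\ \ 0,\ \ (2a^rGw^{r-1}_y)_{r\in[L]}\Big).
\]
Lemma \ref{lem:hidden} gives $Av=z+h$, where
\[
h=\frac1Z\Big(0,\ \ 0,\ \ (2a^rh^{r-1}_y)_{r\in[L]}\Big)
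\qquad\text{and}\qquad
\|z\|_1\leq a^{-L}+2\eps .
\]
For $j\in\mathcal I$, write $v(j)$ for the corresponding entry of $v$, and set
\[
\beta_{(j,s)}=\max(sv(j),0),\qquad\beta'_{(j,s)}=\max(-sv(j),0).
\]
These are disjoint probability vectors. For $u\in\R^{\mathcal R}$, let $\iota u$ be the signed measure with mass $\delta\sigma u_x$ at $(x,\sigma)$. It has total mass zero and norm $2\delta\|u\|_1$. From the definition of the dictionary,
\[
Q_\beta-Q_{\beta'}=\iota(Av)=\iota z+\iota h .
\]
The first term satisfies
\begin{equation}\label{eq:z}
\|\iota z\|\leq\tfrac12(4\delta)^{L+1}+4\delta\eps\leq\eps .
\end{equation}
Let $\Phi$ take values in the unit ball of $\mathcal H$. Then $x\mapsto\Phi(x,1)-\Phi(x,-1)$ is bounded by $2$. Applying Lemma \ref{lem:hidden} on each of the $L$ copies of $\Omega$ in $\mathcal R$, we obtain
\begin{equation}\label{eq:h}
\E\|\iota h(\Phi)\|_{\mathcal H}\leq\delta\sum_{r=1}^L\frac{2a^r}{Z}\,2\eps e^{-D}\leq\frac{\eps}{2}\,e^{-D}.
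\end{equation}

Finally, let $\zeta$ be any signed measure with total mass zero and $\|\zeta\|\leq2\eps$. Then $(1-\eps)\zeta=\eps(R'-R)$ for some probability distributions $R$ and $R'$. Hence there are $P\in\mathscr{C}_\eps(\beta)$ and $P'\in\mathscr{C}_\eps(\beta')$ such that
\begin{equation}\label{eq:erase}
P-P'=(1-\eps)\left(Q_\beta-Q_{\beta'}-\zeta\right).
\end{equation}
The choice $\zeta=\iota z$ and inequality (\ref{eq:h}) prove (ii).

To prove (i), let $F$ be spanned by the components of $\phi$ and the constant function. Let $(g_l)$ be a basis of $(F,\|\cdot\|_\infty)$ as in (F3). It has at most $m+1\leq2e^D$ elements, and $\|\cdot\|_F$ is bounded by the sum of the absolute values of the integrals of the $g_l$. By (\ref{eq:h}), $\E\|\iota h\|_F\leq\eps$. Fix $y$ such that $\|\iota h\|_F\leq\eps$. The Hahn--Banach theorem gives a signed measure $\zeta'$ with $\|\zeta'\|\leq\eps$ that agrees with $\iota h$ on $F$. Its total mass is zero because $F$ contains the constants. By (\ref{eq:z}), we may take $\zeta=\iota z+\zeta'$ in (\ref{eq:erase}), and this gives $P(\phi)=P'(\phi)$. \qed

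\subsection{Proof of Theorem \ref{th:upper}}\label{sec:proof_upper}

In this section we set
\[
c=\delta/40,\qquad\gamma=c^L,\qquad T=\lceil k^{1/(L+1)}\rceil,\qquad J=\lceil k/\gamma\rceil,
\]
and $\mathcal N=\{v\in J^{-1}\mathbb{Z}^k:\|v\|_1=1\}$. We first find moments that work on average.

\begin{lemma}\label{lem:average}
Let $v$ be a random element of $\mathcal N$ with the same distribution as $-v$. There is a space $F$ of bounded measurable functions, depending on $v$ only through its distribution, such that
\[
\log\dim F\leq C\gamma^{-3}\sqrt T\log^2(k/\gamma)\qquad\text{and}\qquad\E\|Q_v\|_F\geq4\gamma .
\]
\end{lemma}

\begin{proof}
Define $\pi\in\W_k$ by $\pi_j=(\E|v_j|+1/k)/2$.

\emph{Step 1: choice of a scale.} Let $\tau_0=1$ and, for $r\geq1$,
\[
\tau_r=\E\sum_{j}|v_j|\,\one_{|v_j|>2T^r\pi_j}.
\]
If some $r\in\{0,\dots,L-2\}$ satisfies $\tau_{r+1}\leq c\tau_r$, we take the first such $r$ and set $u_j=v_j\one_{|v_j|\leq2T^{r+1}\pi_j}$. Otherwise, we take $r=L-1$ and $u=v$. Write $\tau=\tau_r$ and $M=T^r$. In both cases $u$ is symmetric, $\|u\|_1\leq1$ and
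\begin{equation}\label{eq:scale}
c\tau\geq\gamma,\qquad\E\|v-u\|_1\leq c\tau,\qquad\#\{j:|u_j|>2MT\pi_j\}\leq T .
\end{equation}
The first inequality holds because $\tau_r\geq c^r$. The set in the third one is empty in the first case. In the second case, its elements satisfy $|u_j|>T^L/k\geq1/T$.

\emph{Step 2: large entries of $v$ give large values of the density.} Let $u^+$ and $u^-$ be the positive and negative parts of $u$, and define on all of $\X$
\[
\psi_\pm=\sum_j\frac{u_j^\pm}{\pi_j}f^\pi_j,\qquad\psi=\psi_+-\psi_- .
\]
By (\ref{eq:density}), $\psi$ is the density of $Q_u$ with respect to $Q_\pi$ and $Q_\pi(\psi_++\psi_-)\leq1$. We also have $\psi_++\psi_-\leq2k$ everywhere.

Take $M$ independent copies $(v^{(l)},u^{(l)})$ of $(v,u)$. Markov's inequality gives $\mathbb{P}(|v_j|>2M\pi_j)\leq1/M$. Lemma \ref{lem:sum}, applied to each coordinate, yields
\[
\E\Big\|\sum_{l=1}^Mv^{(l)}\Big\|_1\geq\frac{M\tau}{2}
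\]
when $r\geq1$, and this inequality is trivial when $r=0$. By Lemma \ref{lem:separation} and (\ref{eq:scale}), with $\delta/2=20c$,
\[
\E\Big\|\sum_{l=1}^MQ_{u^{(l)}}\Big\|\geq10cM\tau-cM\tau=9cM\tau .
\]
Set $\Lambda=\gamma^2M$. At each point of $\X$, the variable $\psi\one_{|\psi|\leq\Lambda}$ is centered, and its square is at most $\Lambda|\psi|$. Splitting each copy of $\psi$ at the level $\Lambda$ and using the Cauchy--Schwarz inequality, we get
\[
\E\Big\|\sum_{l=1}^MQ_{u^{(l)}}\Big\|\leq M\,\E\,Q_\pi\big(|\psi|\one_{|\psi|>\Lambda}\big)+\sqrt{M\Lambda}.
\]
Since $\sqrt{M\Lambda}=\gamma M\leq cM\tau$, it follows that
\begin{equation}\label{eq:mass}
\E\,Q_\pi\big(|\psi|\one_{|\psi|>\Lambda}\big)\geq8c\tau .
\end{equation}

\emph{Step 3: a test function.} Let $\varphi$ be equal to $1$ on $[0,1/2]$, equal to $0$ on $[1,\infty)$ and affine in between. Let $[t]_1=\max(-1,\min(t,1))$. For $p,q\geq0$, define
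\[
\Theta(p,q)=\big(\varphi(p+q)-\varphi(2(p+q))\big)\left[\frac{p-q}{\gamma(p+q)}\right]_1,\qquad\Theta(0,0)=0 .
\]
This function vanishes unless $1/4<p+q<1$, and it is $(C/\gamma)$-Lipschitz. Let $N=\lceil\log_2(4k/\gamma^2)\rceil$ and
\[
g=\sum_{i=0}^N\Theta\left(\frac{\psi_+}{2^i\Lambda},\frac{\psi_-}{2^i\Lambda}\right).
\]
The sum telescopes and $\psi_++\psi_-\leq2^{N-1}\Lambda$. Thus, wherever $\psi_++\psi_->0$,
\[
g=\left(1-\varphi\Big(\frac{2(\psi_++\psi_-)}{\Lambda}\Big)\right)\left[\frac{\psi}{\gamma(\psi_++\psi_-)}\right]_1 .
\]
It follows that $|g|\leq1$ and $g\psi\geq0$ everywhere. Moreover $g=\sgn\psi$ at the points where $|\psi|>\Lambda$ and $|\psi|\geq\gamma(\psi_++\psi_-)$. The points where the last condition fails contribute at most $\gamma$ to $Q_\pi(|\psi|)$. By (\ref{eq:mass}) and (\ref{eq:scale}), we obtain $\E\,Q_u(g)\geq7c\tau$, and then
\begin{equation}\label{eq:test}
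\E\,Q_v(g)\geq6c\tau\geq6\gamma .
\end{equation}

\emph{Step 4: approximation in a fixed space.} For $0\leq i\leq N$, let
\[
p^\pm_i=\sum_{j=1}^k\min\left(\frac{u_j^\pm f^\pi_j}{2^i\Lambda\pi_j},\,1\right).
\]
If no term is truncated, $p_i^\pm=\psi_\pm/(2^i\Lambda)$. If some term is truncated, $\Theta$ vanishes both at $(p_i^+,p_i^-)$ and at $(\psi_+,\psi_-)/(2^i\Lambda)$. Hence $g=\sum_i\Theta(p^+_i,p^-_i)$. Since $\sum_jf_j^\pi=1$, the last part of (\ref{eq:scale}) shows that everywhere on $\X$
\[
0\leq p_i^\pm\leq\frac{2MT}{\Lambda}+T\leq K:=\frac{3T}{\gamma^2}.
\]

We now approximate $\Theta$ on $[0,K]^2$. Let $\chi(t)=K(1-\cos t)/2$. Then $|\chi'|=\sqrt{\chi(K-\chi)}$, so $\min(\chi,1)$ is $\sqrt K$-Lipschitz. Since $\Theta(p,q)=\Theta(\min(p,1),\min(q,1))$, the function $(t,t')\mapsto\Theta(\chi(t),\chi(t'))$ is $(C\sqrt K/\gamma)$-Lipschitz. It is also even and $2\pi$-periodic in each variable. Convolving it in each variable with the kernel of (F4) gives a polynomial in $\cos t$ and $\cos t'$. Thus, for each $d\geq1$, there is a polynomial $\tilde\Theta$ of degree at most $d$ in each variable such that
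\[
\sup_{[0,K]^2}|\Theta-\tilde\Theta|\leq\frac{C\sqrt K}{\gamma d}.
\]
We can make this error at most $\gamma/(N+1)$ with $d\leq C\gamma^{-3}\sqrt T\log(k/\gamma)$. Then $\tilde g=\sum_i\tilde\Theta(p_i^+,p_i^-)$ satisfies $\|\tilde g-g\|_\infty\leq\gamma$.

Let $F$ be the space of polynomials of degree at most $2d$ in the $kJ(N+1)$ functions
\[
\min\left(\frac{(l/J)\,f^\pi_j}{2^i\Lambda\pi_j},\,1\right),\qquad j\in[k],\quad l\in[J],\quad0\leq i\leq N .
\]
This space is not random, and $\log\dim F\leq2d\log(1+kJ(N+1))$, which gives the announced bound. It contains $\tilde g$ because $u^\pm_j\in\{0,1/J,\dots,1\}$. Finally, $\|\tilde g\|_\infty\leq1+\gamma\leq5/4$, and $\E\,Q_v(\tilde g)\geq5\gamma$ by (\ref{eq:test}). Hence $\E\|Q_v\|_F\geq4\gamma$.
\end{proof}

We can now prove the theorem. Apply Lemma \ref{lem:average} to the uniform distribution on a nonempty symmetric subset of $\mathcal N$. Since $\|Q_v\|_F\leq1$, a fraction at least $\gamma$ of its elements satisfy $\|Q_v\|_F\geq3\gamma$. We remove all such elements, which leaves a symmetric set, and we repeat. Starting from $\mathcal N$, whose size is at most $(2J+1)^k$, nothing is left after at most $1+\gamma^{-1}k\log(2J+1)$ steps.

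Let $F$ be the sum of the spaces obtained. It satisfies the bound on the dimension, and $\|Q_v\|_F\geq3\gamma$ for all $v\in\mathcal N$. By rounding its entries, every $v$ with $\|v\|_1=1$ is within $\ell_1$-distance $k/J\leq\gamma$ of $\mathcal N$. Therefore $\|Q_v\|_F\geq2\gamma\|v\|_1$ for all $v\in\R^k$.

If $\beta,\beta'$ are disjoint, $P\in\mathscr{C}_\eps(\beta)$, $P'\in\mathscr{C}_\eps(\beta')$ and $\eps\leq\gamma$, then
\[
\|P-P'\|_F\geq4\gamma(1-\eps)-2\eps>0 ,
\]
so any basis of $F$ resists $\eps$. For any $\eps$, the definition of $\hat\beta_F$ gives
\[
2\gamma\|\hat\beta_F-\beta\|_1\leq2\|P_n-Q_\beta\|_F\leq4\eps+2\|P_n-P\|_F .
\]
The last term tends to zero almost surely because $F$ has finite dimension. \qed

\subsection{Proofs of Theorem \ref{th:main} and of the corollaries}\label{sec:proof_main}

\begin{proof}[Proof of Theorem \ref{th:main}]
For the first claim, let $L=\lfloor s\rfloor$. Since $L<s<L+1$, we have $(4\delta)^{L+1}\leq\delta^s\leq(\delta/40)^L$ for $\delta$ small enough. Theorems \ref{th:lower} and \ref{th:upper} then apply with the same exponent $1/(2L+2)=1/(2\lceil s\rceil)$.

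For the second claim, $\delta\leq1/8$ implies $4\delta\leq\delta^{1/3}$ and $\delta/40\geq\delta^3$. We apply Theorem \ref{th:lower} with $L+1=\lceil3s\rceil<4s$. We apply Theorem \ref{th:upper} with $L=\lfloor s/3\rfloor\geq1$, for which $L+1>s/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:vanishing}]
Apply Theorem \ref{th:lower} with $\delta=1/8$, $L=\ell-1$ and $\eps=2^{-\ell}$. Since $\log_2k\geq2\ell^2$, we have $k^{1/(2\ell)}\geq2^\ell$, and so $D\geq2^{\ell/2}/5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:protocol}]
Draw the quadruple of Theorem \ref{th:lower}(ii) independently of the seed, and fix the seed. The kernel $K_i$ has a density $\kappa_i(x,z)\in[0,e^b]$ with respect to $\rho_i$. Applying (ii) to the functions $e^{-b}\kappa_i(\cdot,z)$, we get
\[
\E\,d_{TV}(PK_i,P'K_i)=\frac12\int\E\big|(P-P')(\kappa_i(\cdot,z))\big|\,\rho_i(\mathrm{d}z)\leq\frac{e^{b-D}}{2}.
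\]
Sum over $i$ and average over the seed. For some value of the quadruple, the joint distributions of the seed and the messages under $P$ and under $P'$ are at distance at most $ne^{b-D}/2$. The events $\{\|\hat\beta-\beta\|_1<1\}$ and $\{\|\hat\beta-\beta'\|_1<1\}$ are disjoint. The two probabilities of error therefore add up to at least $1-ne^{b-D}/2$.
\end{proof}

\section{Proofs of Section \ref{sec:two}}\label{sec:proof_two}

\subsection{Proof of Lemma \ref{lem:dor}}

We follow Dor's argument. Let $\pi\in\W_k$ and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. Lemma \ref{lem:separation} and the Cauchy--Schwarz inequality give
\[
\frac\delta2\leq\E\int\Big|\sum_j\sigma_j\pi_jq_j\Big|
\leq\int\Big(\sum_j\pi_j^2q_j^2\Big)^{1/2}
\leq\Big(\int\max_j\pi_jq_j\Big)^{1/2}\Big(\int\sum_j\pi_jq_j\Big)^{1/2}.
\]
The last factor equals $1$. Hence the predictor that selects an index maximizing $\pi_jq_j$ satisfies $\sum_j\pi_jQ_j(g_j)\geq\delta^2/4$. As $g$ ranges over all predictors, the vectors $(Q_j(g_j))_j$ form a convex subset of $[0,1]^k$. By the minimax theorem, its closure contains a vector whose entries are all at least $\delta^2/4$. The set itself therefore contains a vector whose entries are all at least $\delta^2/5$. \qed

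\subsection{Proof of Theorem \ref{th:two}}

For each $j$ we have
\[
3\pi_j\geq P(g_j)\geq(1-\eps)\beta_jQ_j(g_j)\geq\delta^2\beta_j/10 .
\]
So $\beta$ is feasible in (\ref{eq:two}), and $v=\hat\beta-\beta$ satisfies $|v_j|\leq30\delta^{-2}\pi_j$. Since $\|Q_\beta(f^\pi)-z\|_1\leq2\eps+t$, we also have $\|Q_v(f^\pi)\|_1\leq2(2\eps+t)$. Lemma \ref{lem:separation}, the Cauchy--Schwarz inequality and (\ref{eq:density}) give
\[
\delta^2\|v\|_1^2\leq\|Q_v\|^2\leq Q_v\left(\frac{\mathrm{d}Q_v}{\mathrm{d}Q_\pi}\right)=\sum_j\frac{v_j}{\pi_j}\,Q_v(f^\pi_j)\leq\frac{60\,(2\eps+t)}{\delta^2},
\]
which is the claim. \qed

\section{Auxiliary results}\label{sec:aux}

We use the following classical facts.
\begin{itemize}
\item[(F1)] \emph{Khintchine's inequality with the best constant} \cite{szarek}. For real numbers $\xi_i$ and independent uniform signs $\sigma_i$, we have $(\sum_i\xi_i^2)^{1/2}\leq\sqrt2\,\E|\sum_i\sigma_i\xi_i|$.
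\item[(F2)] \emph{Markov's inequality for polynomials} \cite{devore}. A polynomial $u$ of degree at most $d$ satisfies $\sup_I|u'|\leq(2d^2/|I|)\sup_I|u|$ on any compact interval $I$ of length $|I|>0$.
\item[(F3)] \emph{Auerbach's lemma.} Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$.
\item[(F4)] \emph{Jackson's kernel} \cite{devore}. For each $d\geq1$, there is a nonnegative even trigonometric polynomial $\mathcal J_d$ of degree at most $d$ with $\int_{-\pi}^{\pi}\mathcal J_d=1$ and $\int_{-\pi}^{\pi}|t|\,\mathcal J_d(t)\,\mathrm{d}t\leq C/d$.
\end{itemize}

The first inequality of the next lemma is contained in the proof of Lemma 3.3 in \cite{lecestre}.

\begin{lemma}\label{lem:separation}
Assume that $\Delta^*(\mathbf{Q})\geq\delta$. Then $\|Q_v\|\geq\delta\|v\|_1$ if $\sum_jv_j=0$, and $\|Q_v\|\geq\delta\|v\|_1/2$ for all $v\in\R^k$.
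\end{lemma}

\begin{proof}
If the entries of $v$ have a constant sign, then $\|Q_v\|=\|v\|_1$. Otherwise, up to a change of sign, $v=a\beta-b\beta'$ with $\beta,\beta'$ disjoint and $a\geq b>0$. The triangle inequality gives $\|Q_v\|\geq2a\delta-(a-b)$, which is the first claim when $a=b$. The total mass gives $\|Q_v\|\geq a-b$. Averaging the two bounds, we get $\|Q_v\|\geq a\delta\geq\delta\|v\|_1/2$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\xi_1,\dots,\xi_M$ be independent copies of a symmetric integrable variable $\xi$, and assume that $\mathbb{P}(|\xi|>t)\leq1/M$. Then
\[
\E\Big|\sum_{l=1}^M\xi_l\Big|\geq\frac M2\,\E\big[|\xi|\one_{|\xi|>t}\big].
\]
\end{lemma}

\begin{proof}
Conditionally on the absolute values, Jensen's inequality shows that $\E|\sum_l\xi_l|\geq\E\max_l|\xi_l|$. We bound the maximum from below by the first $|\xi_l|$ that exceeds $t$, if there is one. This gives
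\[
\E\max_l|\xi_l|\geq\E\big[|\xi|\one_{|\xi|>t}\big]\sum_{l=0}^{M-1}(1-1/M)^l\geq M(1-e^{-1})\,\E\big[|\xi|\one_{|\xi|>t}\big].\qedhere
\]
\end{proof}

\end{document}
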